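# Fractional exponents in the generalised Erdős distance problem on graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be a polynomial measurement on points of $\mathbb R^d$, let $G=(V,E)$ be a $g$-rigid hypergraph, and let $P\subset\mathbb R^d$ be a finite set that is not concentrated on a hypersurface of low degree. Dewar, Frankl, Mansfield, Nixon, Passant and Warren showed that $G$ has $\Omega(|P|^{|V|-d-1})$ inequivalent realisations in $P$. In every case that they solve, the true exponent is $|V|$ or $|V|-1$.

We determine the true exponent for every $g$ with algebraic coefficients and every sufficiently large $g$-rigid hypergraph. It equals $|V|-\delta(g)$, where $\delta(g)$ is a rational number computed from the Lie algebra of the isometry group of $g$. For a pseudo-Euclidean metric of signature $(r,d-r)$ with $r\le d/2$ we find $\delta(g)=(r+1)(d-r)/d$, so the exponent in Minkowski space-time is $|V|-3/2$. Every rational number that is at least $1$ occurs as some $\delta(g)$.

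## 1 Introduction

This paper concerns the dependence of Erdős-type bounds for rigid graphs on the quantity measured along the edges. Fix a symmetric or anti-symmetric polynomial $g:(\mathbb R^d)^k\to\mathbb R$ and a $k$-uniform hypergraph $G=(V,E)$. A *realisation* is a map $p:V\to\mathbb R^d$, and its measurements are
$$f_{g,G}(p)=\big(g(p(v_1),\dots,p(v_k))\big)_{\{v_1,\dots,v_k\}\in E}.$$
Realisations with the same measurements are *equivalent*. The affine transformations preserving $g$ form a group $\Gamma_g$. Following [5], $G$ is *$g$-rigid* if, for generic $p$, every nearby equivalent realisation lies in $\Gamma_g\cdot p$.

**Problem 1.1** (Dewar, Frankl, Mansfield, Nixon, Passant and Warren [6]). Bound $|f_{g,G}(P^V)|$ from below in terms of $|P|$.

Call $P$ *$D$-spread* if no hypersurface of degree at most $D$ contains more than $|P|/100$ of its points. Let $\Delta_G$ be the maximum degree of $G$. If $G$ is $g$-rigid, $|V|\ge d+1$ and $P$ is $(\Delta_G\deg g)$-spread, then [6, Corollary 1.6] gives
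$$|f_{g,G}(P^V)|\gg|P|^{|V|-d-1}. \tag{1}$$
Building on [8, 10, 13, 14], the same paper improves this for the Euclidean and pseudo-Euclidean planes, $\ell_p$ metrics, dot products in dimension at most three, and symmetric tensors. The exponent is $|V|$ when $\Gamma_g$ is finite, and $|V|-1$ in all the other examples.

### 1.1 The deficit of a measurement

These examples suggest the following question.

**Problem 1.2.** Is the true exponent for large $g$-rigid hypergraphs always $|V|$ or $|V|-1$? If not, how is it determined by $g$, and which values occur?

Consider the quadratic form $y^2-2uv$ on $\mathbb R^3$. Let $P=[m]\times[R]\times[R^2]$, where $m$ is a constant large enough to make $P$ spread. The isometries
$$(u,y,v)\mapsto(u,\;y+2au+b,\;v+2ay+2a^2u+c),\qquad a,b\in[R],\ c\in[R^2],$$
all map $P$ into one set of size $O(|P|)$, and there are $\Theta(|P|^{4/3})$ of them. One should therefore expect only $O(|P|^{|V|-4/3})$ inequivalent realisations. The parameter $c$ needs the longer range because it arises as a commutator of the other two.

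To describe this effect in general, let $\mathfrak g$ be the Lie algebra of $\Gamma_g$. Its elements are affine vector fields $\xi(x)=L_\xi x+b_\xi$. For a subspace $\mathfrak a\subseteq\mathfrak g$, put
$$\mathfrak a(x)=\{\xi(x):\xi\in\mathfrak a\},\qquad \operatorname{rk}\mathfrak a=\max_x\dim\mathfrak a(x).$$

**Definition 1.3.** A *filtration* is a sequence $\mathfrak n_1\supseteq\mathfrak n_2\supseteq\cdots$ of subspaces of $\mathfrak g$, eventually zero, with $[\mathfrak n_s,\mathfrak n_t]\subseteq\mathfrak n_{s+t}$ for all $s,t$. The *deficit* of $g$ is
$$\delta(g)=\sup\frac{\sum_t\dim\mathfrak n_t}{\sum_t\operatorname{rk}\mathfrak n_t},$$
taken over non-zero filtrations. If $\mathfrak g=0$, we set $\delta(g)=0$.

**Theorem 1.4.** For every $g$ there are constants $v_0$ and $D_0$ such that the following hold for every $k$-uniform hypergraph $G$ with $|V|\ge v_0$.

(i) If $G$ is $g$-rigid and $P$ is $\max\{D_0,\Delta_G\deg g\}$-spread, then for every $\varepsilon>0$,
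$$|f_{g,G}(P^V)|\gg|P|^{|V|-\delta(g)-\varepsilon}.$$

(ii) If $g$ has algebraic coefficients, then for every $D$ there are arbitrarily large $D$-spread sets $P$ with
$$|f_{g,G}(P^V)|\ll|P|^{|V|-\delta(g)}.$$

Our second result describes the possible values.

**Theorem 1.5.** The deficit is rational and lies in $\{0\}\cup[1,d]$. Conversely, every rational number that is at least $1$ is the deficit of a symmetric polynomial $g$ with rational coefficients, for which all large complete $k$-uniform hypergraphs are $g$-rigid.

### 1.2 Results for specific $g$-maps

In each corollary below, the stated exponent is a lower bound up to $\varepsilon$ and is attained, in the sense of Theorem 1.4.

#### 1.2.1 Pseudo-Euclidean metrics

**Corollary 1.6.** Let $g(x,y)=\langle x-y,x-y\rangle$ for a symmetric bilinear form of signature $(r,d-r)$, where $r\le d/2$. The exponent for large $g$-rigid graphs is
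$$|V|-\frac{(r+1)(d-r)}{d}.$$

All these forms are equivalent over $\mathbb C$, so they have the same rigid graphs. The exponent nevertheless distinguishes their signatures once $d\ge3$. For example, the deficits in dimension five are $1$, $8/5$ and $9/5$. In Lorentzian signature the deficit is $2-2/d$. In particular, the bound $|P|^{|V|-1}$ of [6, Corollary 1.9] fails in every indefinite signature with $d\ge3$.

#### 1.2.2 Skew-symmetric bilinear forms

**Corollary 1.7.** Let $g$ be a non-degenerate skew-symmetric bilinear form on $\mathbb R^{2m}$. The exponent for large $g$-rigid graphs is $|V|-(m+1)/2$.

#### 1.2.3 Volumes

**Corollary 1.8.** Let $g$ be the signed volume of a simplex in $\mathbb R^d$. The exponent for large $g$-rigid hypergraphs is $|V|-d$.

Thus, for large hypergraphs and sufficiently spread sets, the term $d+1$ in (1) can be replaced by $d+\varepsilon$, and in general by nothing smaller than $d$.

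### 1.3 Rich transformations and earlier work

As in [6], we count the isometries that map many points of $P$ into $P$. We show that there are $O(K^C|P|^{\delta(g)+\varepsilon})$ isometries that do so for $|P|/K$ suitably non-degenerate points. The exponent $C$ does not depend on $\varepsilon$, which is why $v_0$ does not depend on $\varepsilon$.

Elekes [7] proposed counting rich transformations for general groups, and treated planar affine maps under a homogeneity assumption on $P$. Other cases appear in [8, 13, 15, 16]. Murphy [12], using the theorem of Breuillard, Green and Tao [3], showed that sets of rich linear maps concentrate on cosets of nilpotent groups. This points towards Definition 1.3, although our proof uses neither result.

Several ideas in the proof come from elsewhere. Following pairs of points that share a cell is the method of [7, 16]. Iterated partitions of constant degree are used in [15], and partitioning a variety through a projection in [11]. Our commutator estimate is modelled on the lemmas of Zassenhaus and Gleason (see [4, Section 8]). The extremal sets are built from the nilboxes of [2].

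### 1.4 Layout of paper

Section 2 deduces Theorem 1.4(i) from the bound on rich isometries, Proposition 2.4, and proves Theorem 1.4(ii). Section 3 proves that proposition. Section 4 computes deficits, giving Theorem 1.5 and the corollaries. Section 5 lists what remains open.

### 1.5 Notation and terminology

We write $[m]=\{1,\dots,m\}$ and $\delta=\delta(g)$. Affine maps and affine vector fields are identified with $(d+1)\times(d+1)$ matrices acting on vectors $(x,1)$, and $L_a$ is the linear part of $a$. A *hypersurface* is the zero set of a non-zero polynomial. Unless stated otherwise, implied constants may depend on $g$, $G$, $D$ and $\varepsilon$.

## 2 Graphical Erdős problem and filtrations

### 2.1 Preliminaries on filtrations

A point $x$ is *general* for a filtration if $\dim\mathfrak n_t(x)=\operatorname{rk}\mathfrak n_t$ for all $t$. Taking one minor for each distinct $\mathfrak n_t$ shows that the other points lie in a hypersurface of degree at most $d^2(d+1)$.

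**Lemma 2.1.** Let $x$ be general, and put $W_0=\mathbb R^d$ and $W_t=\mathfrak n_t(x)$ for $t\ge1$. If $\xi\in\mathfrak n_s$ and $\xi(x)=0$, then $L_\xi W_t\subseteq W_{s+t}$ for all $t\ge0$.

*Proof.* For $t\ge1$ and $\eta\in\mathfrak n_t$ we have $L_\xi\eta(x)=[\xi,\eta](x)$. For $t=0$, choose $\eta_1,\dots,\eta_r\in\mathfrak n_s$ whose values at $x$ form a basis of $W_s$. Then $\xi(y)\wedge\eta_1(y)\wedge\dots\wedge\eta_r(y)=0$ for all $y$. Differentiating at $x$ in a direction $u$ gives $L_\xi u\in W_s$. ∎

**Lemma 2.2.** If $\mathfrak g\ne0$, the supremum defining $\delta$ is attained. If $\delta>1$, it is attained by a filtration consisting of nilpotent matrices. When $g$ has algebraic coefficients, this filtration can be defined over a real number field.

*Proof.* A filtration is given by a flag $\mathfrak a_1\supsetneq\dots\supsetneq\mathfrak a_r\ne0$ and integers $0=t_0<t_1<\dots<t_r$, with $\mathfrak n_t=\mathfrak a_j$ for $t_{j-1}<t\le t_j$. When $[\mathfrak a_i,\mathfrak a_j]\neq0$, let $\mathfrak a_{m(i,j)}$ be the smallest member of the flag containing it. The bracket condition says that $t_i+t_j\le t_{m(i,j)}$. These inequalities still give a filtration when some $t_j$ coincide.

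For a fixed flag we are therefore maximising a ratio of linear forms on a rational polyhedral cone, with positive denominator away from $0$. The maximum is attained at an integer point. This problem depends only on the numbers $\dim\mathfrak a_j$, $\operatorname{rk}\mathfrak a_j$ and $m(i,j)$, for which there are finitely many possibilities. Hence the supremum is attained.

Take an optimal filtration with $\delta>1$. Since $\mathfrak n_1$ is a nilpotent Lie algebra, $\mathbb C^{d+1}$ is the direct sum of its generalised weight spaces. The common kernel $\mathfrak u$ of the weights is an ideal consisting of nilpotent matrices. For generic $x$, the vector $(x,1)$ has a non-zero component in every weight space, so $\xi(x)=0$ forces $\xi\in\mathfrak u$. Replacing each $\mathfrak n_t$ by $\mathfrak n_t\cap\mathfrak u$ thus preserves $\dim\mathfrak n_t-\operatorname{rk}\mathfrak n_t$ and does not increase $\operatorname{rk}\mathfrak n_t$. The new filtration is again optimal.

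Finally, the existence of a filtration of nilpotent matrices with given dimensions and ranks is a first-order statement in the coefficients of $g$. It therefore passes to the field of real algebraic numbers. ∎

Suppose that vectors $\xi_1,\dots,\xi_r$ have been given weights. A *bracket of length $m$* is an expression $[\xi_{j_m},[\dots,[\xi_{j_2},\xi_{j_1}]\dots]]$, and its weight is the sum of the weights of its entries.

**Lemma 2.3.** There is $\ell=\ell(d)$ with the following property. Let $\xi_1,\dots,\xi_r\in\mathfrak g$ be linearly independent, with positive integer weights $w_1,\dots,w_r$. Then there is a filtration with $\sum_t\dim\mathfrak n_t\ge\sum_jw_j$ such that each $\mathfrak n_t$ lies in the span of the brackets of length at most $\ell$ and weight at least $t$.

*Proof.* We use induction on $r$. By the Jacobi identity, a bracket of brackets is a linear combination of brackets with the same entries. Let $\mathfrak h$ be the span of the $\xi_j$.

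If $\mathfrak h$ is a nilpotent subalgebra, let $\mathfrak n_t$ be spanned by the brackets of weight at least $t$. Brackets of length greater than $r$ vanish, so this filtration works.

If some $[\xi_i,\xi_j]$ lies outside $\mathfrak h$, replace the two vectors $\xi_i,\xi_j$ by this bracket.

Otherwise $\mathfrak h$ is a non-nilpotent subalgebra. By Engel's theorem, $\operatorname{tr}\big((\operatorname{ad}\eta|_{\mathfrak h})^m\big)\ne0$ for some $\eta\in\mathfrak h$ and $1\le m\le r$. Expanding $\eta$, we find a product $\operatorname{ad}\xi_{j_m}\cdots\operatorname{ad}\xi_{j_1}$ that sends some $\xi_i$ to a vector $\zeta$ with non-zero $\xi_i$-coordinate. Necessarily $j_1\ne i$. Replace $\xi_i,\xi_{j_1}$ by $\zeta$.

In the last two cases we obtain $r-1$ independent brackets of bounded length with no smaller total weight, and induction applies. ∎

### 2.2 Proof of Theorem 1.4(i)

Given $P$ and $D_0$, define the richness of $\theta\in\Gamma_g$ by
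$$\operatorname{rich}(\theta)=\min_Z\big|\{x\in P\setminus Z:\theta x\in P\}\big|,$$
where $Z$ ranges over the hypersurfaces of degree at most $D_0$. The main step is the following bound, proved in Section 3.

**Proposition 2.4.** There are positive integers $C$ and $D_0$, depending only on $d$, such that for every finite $P\subset\mathbb R^d$, every $K\ge1$ and every $\varepsilon>0$,
$$\big|\{\theta\in\Gamma_g:\operatorname{rich}(\theta)\ge|P|/K\}\big|\ll K^C|P|^{\delta+\varepsilon}.$$

We also need two facts about a $g$-rigid hypergraph with at least $d+1$ vertices [6, Propositions 2.4 and 2.8]. First, if $p$ is affinely spanning and the Jacobian of $f_{g,G}$ has maximal rank at $p$, then its kernel is $\mathfrak g\cdot p$. Second, the realisations of this kind in any one fibre of $f_{g,G}$ form $O(1)$ orbits of $\Gamma_g$.

*Proof of Theorem 1.4(i).* Put $n=|P|$ and $m=\binom{D_0+d}{d}$, and assume $|V|\ge(C+1)m$. Let $F_1$ be a minor of the Jacobian, of the largest possible size, that is not identically zero. Choose $C+1$ disjoint sets of $m$ vertices. For each set, form the determinant of the values of the monomials of degree at most $D_0$ at its points. Let $F_2$ be the product of these determinants.

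In the coordinates of any one vertex, $F_1$ has degree at most $\Delta_G\deg g$ and $F_2$ has degree at most $D_0$. Place the vertices one at a time, keeping both polynomials non-zero in the remaining variables. At most $2n/100$ points are forbidden at each step. Hence
$$\mathcal P=\{p\in P^V:F_1(p)F_2(p)\neq0\}$$
has size $\gg n^{|V|}$. Every $p\in\mathcal P$ has at least $C+1$ vertices outside any given hypersurface of degree at most $D_0$. In particular it is affinely spanning, so $\mathcal P$ meets $O(|f_{g,G}(P^V)|)$ orbits. By the Cauchy–Schwarz inequality,
$$n^{2|V|}\ll|f_{g,G}(P^V)|\cdot\big|\{(p,\theta)\in\mathcal P\times\Gamma_g:\theta p\in P^V\}\big|.$$
Using the hypersurface that attains $\operatorname{rich}(\theta)$, we see that a given $\theta$ occurs in $O(\operatorname{rich}(\theta)^{C+1}n^{|V|-C-1})$ pairs. By Proposition 2.4, the number of pairs is
$$\ll\sum_{K=1,2,4,\dots}K^Cn^{\delta+\varepsilon}\cdot K^{-C-1}n^{|V|}\ll n^{|V|+\delta+\varepsilon}.\qquad∎$$

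### 2.3 Constructing tight sets

*Proof of Theorem 1.4(ii).* The case $\delta=0$ is trivial. If $\delta=1$, we adapt the construction in [6]. Take $\theta\in\Gamma_g$ of infinite order and a $D$-spread set $X$ whose images $\theta^jX$ are pairwise disjoint. Then $P=\bigcup_{0\le j<R}\theta^jX$ is $D$-spread. Every realisation in $P$ is equivalent to one with a vertex in $X$, which gives the bound.

Now let $\delta>1$. Take the filtration of Lemma 2.2, defined over a number field $\mathbb K$ with $\mathbb Q$-basis $\omega_1,\dots,\omega_e$. Choose a basis $\xi_1,\dots,\xi_r$ of $\mathfrak n=\mathfrak n_1$ over $\mathbb K$, with weights $w_j$, such that $\mathfrak n_t$ is spanned by the $\xi_j$ with $w_j\ge t$. Identify the group $U=\exp\mathfrak n$ with $\mathfrak n$.

**The point set.** Let $R\to\infty$. A *box* is a set
$$B_c=\Big\{\sum_{i,j}\frac{m_{ij}}c\,\omega_i\xi_j:\ m_{ij}\in\mathbb Z,\ |m_{ij}|\le c^2R^{w_j}\Big\},$$
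where the positive integer $c$ does not depend on $R$. Give the $j$th coordinate of $\mathfrak n$ degree $w_j$. Call a polynomial map $\mathfrak n\times\dots\times\mathfrak n\to\mathfrak n$ over $\mathbb K$ *weighted* if its $j$th coordinate has degree at most $w_j$ for each $j$. Weighted maps send products of boxes into boxes. The group operations are weighted, by the Baker–Campbell–Hausdorff formula.

Put $n=R^{e\sum_t\operatorname{rk}\mathfrak n_t}$. If $x$ is a rational general point with stabiliser $U_x$, then
$$|B_c|=\Theta(n^\delta),\qquad|B_c\cap U_x|=\Theta(n^{\delta-1}),\qquad|B_cx|=\Theta(n). \tag{2}$$
For the second estimate, make a weighted change of basis so that $U_x$ is a coordinate subspace. For the third, note that a point of $B_cx$ has $O(n^{\delta-1})$ preimages in $B_c$ and $\Omega(n^{\delta-1})$ preimages in a larger box.

Fix a $D$-spread set $X$ of rational general points. Let $A\subseteq B_1$ be maximal such that the sets $aX$, $a\in A$, are pairwise disjoint. Their union $P$ is $D$-spread. By maximality and (2), $|P|=\Theta(n)$.

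It suffices to show that all but $O(n^{|V|-\delta})$ realisations $p\in P^V$ are equivalent to $\Omega(n^\delta)$ realisations in $(B_cX)^V$, for some fixed $c$.

**Stabilisers.** Choose a set $I$ of at most $d+1$ vertices whose points have the same affine span as all of $p$. Let $\mathfrak s\subseteq\mathfrak n$ consist of the fields vanishing on this span. Take a box $B'\supseteq B_1^{-1}B_1$ and put $S=|\mathfrak s\cap B'|$. As $a$ ranges over $B_1$, the restriction of $ap$ to $I$ takes at least $|B_1|/S$ values. If $S=1$ we are done.

Otherwise, the pigeonhole principle gives a non-zero $\xi\in\mathfrak s$ and an integer $T\gg S^{1/(er)}$ such that $\xi,2\xi,\dots,T\xi$ lie in a fixed box. Choose $\xi$ as a function of $p|_I$. Write $p(v)=a_vx_v$ with $a_v\in A$ and $x_v\in X$. Call $v\notin I$ *loose* if $\xi$ vanishes on all of $Ux_v$.

If $\xi$ does not vanish on $Ux$, then the polynomial map $a\mapsto\xi(ax)$ vanishes on an $O(1/R)$ proportion of any box. By (2), $\xi$ then has $O(n/R)$ zeros in $B_1x$. So only $O(n^{|V|}R^{-|V|/3})$ realisations have at least $|V|/3$ vertices outside $I$ that are not loose. For large $|V|$ we may discard these, and each remaining realisation has at least $|V|/3$ loose vertices.

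**Moving loose vertices.** Write $\partial_v$ for the derivative in the coordinates of $v$. For every realisation $q$,
$$\sum_v\partial_vf_{g,G}(q)\,\xi(q(v))=0.$$
Differentiating this identity at a realisation consisting of zeros of $\xi$ gives $\partial_vf_{g,G}(q)L_\xi=0$ for each $v$. Hence the measurements do not change when points move within the zero set of $\xi$ with velocities in the image of $L_\xi$.

Let $v$ be loose and put $x=x_v$. Since $\xi\ne0$ has a zero, $L_\xi\ne0$. Choose a coordinate vector $u$ with $L_\xi L_{a_v}u\ne0$. By Lemma 2.1 there is a weighted linear map $\Lambda:\mathfrak n\to\mathfrak n$, depending only on $x$ and $u$, such that $(\Lambda\eta)(x)=L_\eta u$ whenever $\eta(x)=0$. Consider the equation
$$\dot a=a\,\Lambda(a^{-1}\xi a),\qquad a(0)=a_v.$$
In coordinates, $\dot a_j$ is linear in $\xi$ and has degree at most $w_j$ in $(a,\xi)$. It therefore involves only those $a_i$ with $w_i<w_j$. Integrating in order of weight gives $a(\tau)=\Psi(a_v,\tau\xi)$ for a weighted map $\Psi$.

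The curve $a(\tau)x$ stays in $Ux$ and has velocity $L_\xi L_{a(\tau)}u$. It is a non-constant polynomial curve of bounded degree. The values $\tau=0,\dots,T$ thus give $\Omega(T)$ positions for $v$ in a fixed set $B_cX$, without changing the measurements.

Move the loose vertices independently, and then apply elements of $B_1$ that differ on $p|_I$. For large $|V|$ this gives $\Omega(T^{|V|/3}|B_1|/S)=\Omega(n^\delta)$ equivalent realisations. ∎

## 3 Proof of Proposition 2.4

Repeated polynomial partitioning divides a finite set into cells of levels $0,1,2,\dots$, which we think of as shrinking balls. We first show that polynomial maps behave like Lipschitz maps on these cells. We then show that if two rich isometries move points within cells of levels $s$ and $t$, their commutator moves points within cells of level $s+t$. This produces a filtration.

We use two known results. The *total degree* of a list of polynomials is the sum of their degrees.

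**Theorem 3.1.**

(a) (Guth and Katz [8, proof of Theorem 4.1].) For a finite multiset $X\subset\mathbb R^e$ and $q\ge1$, there is a list of non-zero polynomials of total degree at most $q$ which takes each vector of non-zero signs at $O_e(|X|/q^e)$ points of $X$.

(b) (Solymosi and Tao [15, Theorem A.2].) Let $Z\subseteq\mathbb C^N$ be a variety of dimension $e$, and let $f$ be a real polynomial of degree at most $q$. Then $\{x\in Z\cap\mathbb R^N:f(x)\ne0\}$ has $O(q^e)$ components, where the constant depends only on $N$ and $\deg Z$.

By (b), a list of total degree at most $q$ takes $O(q^e)$ sign vectors on $Z\cap\mathbb R^N$. Zero signs may be included, by replacing each $f$ with the pair $f\pm\eta$ for small $\eta>0$.

### 3.1 Coarse dimension

Put $N=2(d+1)^2$ and $D_0=(N+1)^2d^2(d+1)$. We represent $\theta\in\Gamma_g$ by the point $(\theta,\theta^{-1})\in\mathbb R^N$, so that group words are polynomial maps.

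Suppose the proposition fails for a large $C$ and some $g$ and $\varepsilon$. Then there are sets $P_\nu$ of size $n_\nu$ and numbers $K_\nu$ whose sets $A_\nu$ of rich isometries satisfy $|A_\nu|>\nu K_\nu^Cn_\nu^{\delta+\varepsilon}$. An affine map is determined by its values at $d+1$ affinely independent points, so $|A_\nu|\le n_\nu^{2d+2}$. In particular $n_\nu\to\infty$. Along a non-principal ultrafilter, $\log K_\nu/\log n_\nu$ tends to some $\kappa_0\le(2d+2)/C$.

Let $J$ be an integer, large in terms of $d$, with $\kappa:=1/J\ge\kappa_0$. We shall prove that
$$\lim\frac{\log|A_\nu|}{\log n_\nu}\le\delta+O(\kappa). \tag{3}$$
**Throughout this section, implied constants depend only on $d$.** Taking $J=\lfloor1/\kappa_0\rfloor$, or $J\to\infty$ if $\kappa_0=0$, then gives a contradiction when $C$ is large.

We use Hrushovski's coarse dimension [9]. Consider the structure of all hereditarily finite sets built from real numbers. Equip it with membership, the ordered field operations, logarithm, cardinality and a well-ordering, and pass to its ultrapower. Let $P$, $A$ and $n$ be the elements given by our sequences. We add these and the coefficients of $g$ as constants. Polynomials have coefficients in the ultrapower $\mathbb R^*$, but ordinary finite degree.

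Because of the well-ordering, a non-empty set definable from a tuple $B$ has a $B$-definable element. For tuples $u$ and $B$, let $h(u/B)$ be the infimum of the standard parts of $\log|X|/\log n$, over the $B$-definable hyperfinite sets $X$ containing $u$. Write $h(u)$ when $B$ is empty.

The quantity $h(u/B)$ behaves like conditional entropy. It does not increase when $B$ is enlarged, and it vanishes when $u$ is $B$-definable. We also use the following standard properties [1, Section 2.1]. The continuity assumption made there holds because cardinality is definable.

* $h(u/B)$ depends only on the type of $(u,B)$, and $h(u,v/B)=h(v/B)+h(u/v,B)$.
* A non-empty $B$-definable hyperfinite set $X$ has an element $u$ for which $h(u/B)$ is the standard part of $\log|X|/\log n$.
* Given $u,B,B'$, there is $u'$ with the same type as $u$ over $B$ and with $h(u'/B,B')=h(u/B)$. When $B'$ consists of everything chosen so far, we call $u'$ an *independent copy of $u$ over $B$*.
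* If $u$ and $u'$ have the same type, then for each $v$ there is $v'$ such that $(u,v)$ and $(u',v')$ have the same type.

For a point $u$ with coordinates in $\mathbb R^*$, the *locus* $Y(u/c)$ is the common zero set of the $c$-definable polynomials vanishing at $u$. Finitely many of these suffice, so the locus is $c$-definable. It is also irreducible. Indeed, if a product vanished on it while neither factor did, we could choose both factors $c$-definable, and one of them would vanish at $u$. Hence a strictly decreasing chain of loci in $(\mathbb R^*)^m$ has at most $m+1$ terms.

For $\lambda>0$, say that $u$ is *$\lambda$-generic over $c$* if
$$h(u/c,B)\ge h(u/c)-\lambda\quad\Longrightarrow\quad Y(u/c,B)=Y(u/c)$$
for every $B$. All points $u$ considered below have $h(u)\le 2d+2$.

**Lemma 3.2.** If $u$ is not $\lambda$-generic over $c$, there is a $(u,c)$-definable $c'$ with $h(c'/c)\le2\lambda$ and $Y(u/c,c')\subsetneq Y(u/c)$.

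*Proof.* Put $Y=Y(u/c)$ and $h_0=h(u/c)$. Some polynomial $f$ vanishes at $u$ but not on $Y$, and satisfies $h(u/c,f)\ge h_0-\lambda$. Choose a rational $\beta\in(h_0-3\lambda/2,\,h_0-\lambda)$ and a $c$-definable $X\ni u$ with $|X|\le n^{h_0+\lambda/2}$.

Consider the polynomials of degree at most $\deg f$ that do not vanish on $Y$. While one of them has at least $n^\beta$ zeros among the remaining points of $X$, take the least such polynomial and delete its zeros. This process is $c$-definable and has at most $n^{2\lambda}$ steps. It deletes $u$, since otherwise $h(u/c,f)\le\beta$. Let $c'$ be the polynomial that deletes $u$. ∎

**Lemma 3.3.** Let $u_j$ be $\lambda$-generic over $c_j$ for $j\in[r]$. Suppose that each $c_j$ is $B$-definable and that
$$h(u_1,\dots,u_r/B)\ge\sum_jh(u_j/c_j)-\lambda.$$
Then every $B$-definable polynomial $F$ vanishing at $(u_1,\dots,u_r)$ vanishes on $\prod_jY(u_j/c_j)$.

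*Proof.* Otherwise $F$ is non-zero at a $B$-definable point $(y_1,\dots,y_r)$ of the product. By additivity, $h(u_j/B,(u_i)_{i\ne j})\ge h(u_j/c_j)-\lambda$ for each $j$. Genericity lets us replace each $u_j$ by $y_j$ in turn while keeping $F=0$, a contradiction. ∎

### 3.2 Cells and a Lipschitz estimate

Fix integers $q_0<q_1<\dots<q_{J+1}$, with $q_0=\deg g+2$ and each $q_i$ sufficiently large in terms of $q_{i-1}$, $d$ and $\kappa$. Let $u$ have at most $N$ coordinates. Define $T_i(u/c)$ to be the common kernel of the differentials at $u$ of all polynomials of degree at most $q_i$ that vanish on $Y(u/c)$. This space of polynomials has a $c$-definable basis. Put
$$\tau_i(u/c)=\dim T_i(u/c),\qquad\rho(u/c)=\frac1J\sum_{i=1}^J\tau_i(u/c).$$
We average over many degrees because we have no control over the degree of the locus.

If some $\tau_i(u/c)$ is zero, then $u$ is one of the finitely many non-degenerate solutions of a $c$-definable system, and so is $c$-definable. Thus $\rho(u/c)\ge1$ unless $u$ is $c$-definable.

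A *tree* is a decision tree with $J$ stages, where stage $i$ has $\lfloor\kappa^2\log n/\log q_i\rfloor$ steps. Each node in stage $i$ carries a list of non-constant polynomials of total degree at most $q_i$. It sends a point to the child indexed by their signs. We write $\mathcal T(u)$ for the leaf reached by $u$.

**Lemma 3.4.**

(a) Let $\mathcal T,\mathcal T'$ be trees and $\phi$ a polynomial map of degree at most two, all definable from $(c,B)$. Then
$$h\big(\mathcal T(u),\mathcal T'(\phi(u))/c,B\big)\le\kappa\rho(u/c)+O(\kappa^2).$$

(b) If $u$ is $(N+1)\kappa$-generic over $c$, there is a $c$-definable tree with
$$h(\mathcal T(u)/c)\ge\kappa\rho(u/c)-O(\kappa^2).$$

*Proof.* We omit $(u/c)$ from the notation.

(a) For each $i$, choose $c$-definable polynomials of degree at most $q_i$ that vanish at $u$ and whose differentials there are independent with common kernel $T_i$. Let $M_i$ be the set of their common zeros at which the differentials are independent. It contains $u$ and lies in a variety of dimension $\tau_i$ and degree at most $q_i^N$.

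Follow all points of $\bigcap_iM_i$ down both trees. By Theorem 3.1(b), applied to $M_{i-1}$, each step of stage $i$ multiplies the number of pairs of nodes reached by at most $q_i^{\tau_{i-1}+\kappa}$. The quantity to be bounded is therefore at most
$$\kappa^2\sum_{i=1}^J(\tau_{i-1}+\kappa)\le\kappa\rho+(N+1)\kappa^2.$$

(b) For each $i$, choose $\tau_i$ coordinates that restrict to a basis of the dual of $T_i$. No non-zero polynomial of degree at most $q_i$ in these coordinates vanishes on $Y$. To see this, take a $c$-definable one of least degree. Its differential at $u$ vanishes on $T_i$, so its partial derivatives vanish at $u$ and hence on $Y$. This contradicts minimality.

Take a $c$-definable $X\ni u$ with $|X|\le n^{h(u/c)+\kappa^2}$. At each node of stage $i$, apply Theorem 3.1(a) in the chosen coordinates to the points of $X$ that reach the node. Use the empty list if $\tau_i=0$.

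By Theorem 3.1(b), at most $n^{(N+1)\kappa}$ nodes are reached. If a polynomial at a node on the path of $u$ vanished at $u$, then genericity, with $B$ equal to that node, would make it vanish on $Y$. We have just excluded this. So each step of stage $i$ divides the number of points of $X$ accompanying $u$ by at least $q_i^{\tau_i-\kappa}$. Hence
$$h(u/c,\mathcal T(u))\le h(u/c)-\kappa\rho+2\kappa^2,$$
and additivity completes the proof. ∎

For $\lambda\ge(N+1)\kappa$, a *$\lambda$-ladder* for $u$ is a sequence of tuples $c_0,c_1,\dots$ built as follows. Starting from the empty tuple, append elements given by Lemma 3.2 until $u$ is $\lambda$-generic. This gives $c_0$. To obtain $c_{m+1}$ from $c_m$, append $\mathcal T_m(u)$, where $\mathcal T_m$ comes from Lemma 3.4(b), and again apply Lemma 3.2 until $u$ is $\lambda$-generic.

The tuple $c_m$ is the cell of $u$ at level $m$. It is a definable function of $u$, so $c_m(u')$ makes sense for every $u'$ of the same type.

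Lemma 3.2 is used at most $N$ times in the whole ladder. Until $u$ becomes $c_m$-definable, each step lowers $h(u/c_m)$ by at least $\kappa/2$. So $u$ is $c_m$-definable, and $\rho(u/c_m)=0$, after $O(1/\kappa)$ steps. Summing Lemma 3.4 gives
$$\kappa\sum_m\rho(u/c_m)-O(\kappa)\le h(u)\le\kappa\sum_m\rho(u/c_m)+O(\lambda). \tag{4}$$

The next lemma is our Lipschitz estimate. Its error term does not involve $\lambda$.

**Lemma 3.5.** Let $(c_m)$ be a $\lambda$-ladder for $u$ and $(e_m)$ an $(N+1)\kappa$-ladder for $v$. Suppose $v=\phi(u)$ for a $B$-definable polynomial map $\phi$ of degree at most two. Then for $t\ge0$ and $0\le s=O(1/\kappa)$,
$$h(e_{t+s}/c_s,B)\le h(e_t/B)+h(u)-h(u/B)+O(\kappa).$$

*Proof.* Let $\mathcal T_m$ and $\mathcal T'_m$ be the trees of the two ladders. The two parts of Lemma 3.4 give
$$h\big(\mathcal T_m(u),\mathcal T'_{t+m}(v)/c_m,e_{t+m},B\big)\le h(\mathcal T_m(u)/c_m)+O(\kappa^2).$$
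Including the elements supplied by Lemma 3.2, we get
$$h(c_{m+1},e_{t+m+1}/c_m,e_{t+m},B)\le h(c_{m+1}/c_m)+h\big(e_{t+m+1}/e_{t+m},\mathcal T'_{t+m}(v)\big)+O(\kappa^2).$$
The middle terms on the right sum to at most $2N(N+1)\kappa$. Summing over $m<s$ yields
$$h(c_s,e_{t+s}/B)\le h(c_s)+h(e_t/B)+O(\kappa).$$
On the other hand,
$$h(c_s/B)=h(u/B)-h(u/c_s,B)\ge h(u/B)-h(u)+h(c_s).$$
Subtract the second inequality from the first. ∎

### 3.3 Commutators

Choose $a\in A$ with $h(a)$ equal to the left side of (3). Take a $\lambda$-ladder $(c_m)$ for $a$, where $\lambda$ is specified below.

The equations of $\Gamma_g$ have degree at most $q_0$. Hence $T_i(a/c_m)$ is tangent to $\Gamma_g$, and equals $a\mathfrak w_{i,m}$ for a subspace $\mathfrak w_{i,m}$ of $\mathfrak g$ over $\mathbb R^*$. These subspaces decrease in $i$ and in $m$, and they depend on $m$ only through the locus. As $i$ varies, there are therefore at most $(N+1)^2$ different sequences $(\mathfrak w_{i,m})_{m\ge1}$.

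For each such sequence, choose an $a$-definable basis of $\mathfrak w_{i,1}$ containing a basis of every $\mathfrak w_{i,m}$. Give each basis vector as weight the largest $m$ for which it lies in $\mathfrak w_{i,m}$, and apply Lemma 2.3. That lemma and the inequality defining $\delta$ remain valid over $\mathbb R^*$.

The points that fail to be general for one of the resulting filtrations lie in an $a$-definable hypersurface of degree at most $D_0$. Since $a$ is rich, we can choose $x$, general for all of them, with
$$x\in P,\qquad ax\in P,\qquad h(x/a)\ge1-\kappa. \tag{5}$$
Fix $(N+1)\kappa$-ladders for $x$ and for $ax$. We write $e_m(\cdot)$ for both; the argument will always be given as a copy of one of these two points.

Let $\omega(a)$ be the tuple consisting of $a$ and all the chosen basis vectors. It has $O(1)$ coordinates. Let $C_1$ be a large constant, to be fixed in terms of $d$. Start with $c_*$ empty and $\kappa'=\kappa$. While $\omega(a)$ is not $C_1\kappa'$-generic over $c_*$, enlarge $c_*$ by Lemma 3.2 and multiply $\kappa'$ by $2C_1+1$. After $O(1)$ rounds, $\omega(a)$ is $C_1\kappa'$-generic over an $a$-definable tuple $c_*$, and
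$$h(c_*)\le\kappa',\qquad\kappa\le\kappa'\le C_2\kappa.$$
Here $C_2$ depends only on $d$ and $C_1$, so we may take $\lambda=C_1C_2\kappa$ from the outset.

We write $\equiv$ for equality of types over $c_*$. The implied constants in the next lemma do not depend on $C_1$.

Fix $r\le\ell$ and positive integers $s_1,\dots,s_r=O(1/\kappa)$. Put $t_j=s_1+\dots+s_j$. Let $\sigma_j=\pm1$ alternate, with $\sigma_r=-1$. Define words in variables $b_j,b_j'$ by
$$\gamma_1=b_1^{\sigma_1},\qquad\gamma_j=b_j^{\sigma_j}\beta_{j-1}b_j^{-\sigma_j}\quad(j\ge2),\qquad\beta_j=\gamma_j(\gamma_j')^{-1},$$
where $\gamma_j'$ is $\gamma_j$ with $b_j$ replaced by $b_j'$. Put
$$B_j=(b_1,b_1',\dots,b_j,b_j'),\qquad H_j=\sum_{i\le j}\big(h(a)+h(a/c_{s_i})\big).$$

**Lemma 3.6.** There are $b_j\equiv b_j'\equiv a$ with $c_{s_j}(b_j)=c_{s_j}(b_j')$ for each $j$, such that
$$h(B_r/x)\ge H_r-O(\kappa'),\qquad\beta_rx\equiv x,\qquad e_{t_r}(\beta_rx)=e_{t_r}(x).$$

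*Proof.* Elements with these types and common cells always satisfy $h(B_j)\le H_j$. Also, every point of $P$ has $h\le1$.

We construct $B_{j-1}$, $b_j$ and $y_j\in P$ by induction on $j$. The point $z_j=\gamma_jy_j$ will satisfy $z_j\equiv x$ if $\sigma_j=-1$, and $z_j\equiv ax$ if $\sigma_j=1$. With $Q_j=(y_j,B_{j-1},c_{s_j}(b_j),c_*)$, we also require
$$h(y_j,B_{j-1},b_j)\ge1+H_{j-1}+h(a)-O(\kappa'), \tag{6}$$
$$h(e_{t_j}(z_j)/Q_j)=O(\kappa'). \tag{7}$$

For $j=1$, take $b_1=a$, and let $y_1,z_1$ be $x,ax$ in the appropriate order. Then (6) follows from (5). Lemma 3.5, with $u=a$, $B=y_1$ and $t=0$, gives (7).

Suppose that stage $j<r$ is complete. Choose $b=b_{j+1}$ with $(z_j,b)\equiv(x,a)$ if $\sigma_j=-1$, and with $(z_j,b)\equiv(ax,a)$ otherwise. Replace $b$ by an independent copy over $(z_j,c_*)$. By (5) and (6),
$$h(y_j,B_{j-1},b_j,b)\ge1+H_{j-1}+2h(a)-O(\kappa'). \tag{8}$$
The point $z_{j+1}=b^{\sigma_{j+1}}z_j$ has the required type. Lemma 3.5, with $u=z_j$, $B=b$ and $t=0$, gives
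$$h\big(e_{t_j}(z_{j+1})/e_{t_j}(z_j),b\big)=O(\kappa).$$
Put $Q=(Q_j,b,e_{t_j}(z_{j+1}))$. The last estimate and (7) imply
$$h(Q)\le1+H_{j-1}+h(c_{s_j})+h(a)+O(\kappa').$$
Comparing with (8), we obtain $h(b_j/Q)\ge h(a/c_{s_j})-O(\kappa')$.

Let $b_j'$ be an independent copy of $b_j$ over $Q$, and put $y_{j+1}=b^{\sigma_{j+1}}\gamma_j'y_j$. This point has the same type over $Q$ as $z_{j+1}$. Therefore
$$y_{j+1}\in P,\qquad e_{t_j}(y_{j+1})=e_{t_j}(z_{j+1}),\qquad z_{j+1}=\gamma_{j+1}y_{j+1}.$$
The points $y_j$ and $y_{j+1}$ determine each other over $(B_j,b)$. Adding the contribution of $b_j'$ to (8) thus proves (6) for $j+1$. In particular,
$$h(b/y_{j+1},B_j)\ge h(a)-O(\kappa').$$
Over $(y_{j+1},B_j)$, the point $z_{j+1}$ is a quadratic function of $b$, and its cell at level $t_j$ is already determined. Lemma 3.5, with $u=b$, $t=t_j$ and $s=s_{j+1}$, proves (7) for $j+1$.

Finally, let $b_r'$ be an independent copy of $b_r$ over $(Q_r,e_{t_r}(z_r))$, and put $z'=\gamma_r'y_r$. The same calculation, with $b$ omitted, gives $h(z',B_r)\ge1+H_r-O(\kappa')$. We have $z'\equiv z_r\equiv x$, $z_r=\beta_rz'$ and $e_{t_r}(z')=e_{t_r}(z_r)$. Passing to a configuration of the same type over $c_*$, we may take $z'=x$. ∎

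**Lemma 3.7.** Let $1\le i\le J$ and $r\le\ell$. Let $\xi_1,\dots,\xi_r$ belong to the basis chosen for $(\mathfrak w_{i+1,m})_m$, with repetitions allowed and with weights $s_1,\dots,s_r$. Then $\zeta=[\xi_r,[\dots,[\xi_2,\xi_1]\dots]]$ satisfies
$$\zeta(x)\in T_i(x/e_{t_r}(x)).$$

*Proof.* Let $f$ be an $e_{t_r}(x)$-definable polynomial of degree at most $q_i$ that vanishes at $x$. We must show that $df_x(\zeta(x))=0$.

As a function of the variables $b_j,b_j'$, the expression $F=f(\beta_rx)$ is an $x$-definable polynomial of degree at most $q_{i+1}$. It vanishes at the elements supplied by Lemma 3.6. If $C_1$ is large enough in terms of $d$, that lemma and additivity give
$$h(b_1,\dots,b_r/x,b_1',\dots,b_r')\ge\sum_jh(a/c_{s_j})-\lambda,$$
$$h(b_1',\dots,b_r'/x,c_*)\ge r\,h(a/c_*)-C_1\kappa'.$$

Apply Lemma 3.3 to the first inequality. With the $b_j'$ held fixed, $F$ vanishes on $\prod_jY(b_j'/c_{s_j}(b_j'))$. Let $\xi_j'$ be the entry of $\omega(b_j')$ corresponding to $\xi_j$, so that
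$$b_j'\xi_j'\in T_{i+1}(b_j'/c_{s_j}(b_j')).$$
Differentiate $F$ in each variable $b_j$ in turn, at $b_j'$ and in this direction. Each differentiation leaves a polynomial of degree at most $q_{i+1}$ that vanishes on the product of the remaining loci. The resulting mixed derivative is therefore zero.

This derivative is an $x$-definable polynomial in $\omega(b_1'),\dots,\omega(b_r')$. By Lemma 3.3 and the second inequality, it vanishes on $Y(\omega(a)/c_*)^r$. In particular it vanishes when every argument is $\omega(a)$.

To evaluate it there, put $b_j'=a$ and $b_j=a\alpha_j$, where $\alpha_j=1+u_j\xi_j$ and the $u_j$ are formal variables with $u_j^2=0$. Put $\bar\beta_j=\beta_j$ if $\sigma_j=-1$, and $\bar\beta_j=a^{-1}\beta_ja$ otherwise. Then
$$\bar\beta_1=\alpha_1^{\sigma_1},\qquad\bar\beta_j=\alpha_j^{\sigma_j}\bar\beta_{j-1}\alpha_j^{-\sigma_j}\bar\beta_{j-1}^{-1}.$$
Hence $\beta_r=1\pm u_1\cdots u_r\zeta$, and the mixed derivative equals $\pm df_x(\zeta(x))$. ∎

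*Proof of Proposition 2.4.* Fix $1\le i\le J$, and let $(\mathfrak n_t)$ be the filtration obtained from $(\mathfrak w_{i+1,m})_m$. The spaces $T_i(x/e_t(x))$ decrease with $t$, so Lemmas 2.3 and 3.7 give $\mathfrak n_t(x)\subseteq T_i(x/e_t(x))$. Since $x$ is general,
$$\sum_{m\ge1}\tau_{i+1}(a/c_m)\le\sum_t\dim\mathfrak n_t\le\delta\sum_t\operatorname{rk}\mathfrak n_t\le\delta\sum_{t\ge1}\tau_i(x/e_t(x)).$$
Multiply by $\kappa^2$ and sum over $i$. The omitted terms with $m=0$, and those involving $\tau_1(a/c_m)$, contribute $O(\kappa)$. Hence
$$\kappa\sum_m\rho(a/c_m)\le\delta\,\kappa\sum_t\rho(x/e_t(x))+O(\kappa).$$
Now $\delta\le\dim\mathfrak g\le N$, $h(x)\le1$ and $\lambda=O(\kappa)$. So (4) gives $h(a)\le\delta+O(\kappa)$, which is (3). ∎

## 4 Computing the deficit

### 4.1 The range of the deficit

Take a filtration, a general point $x$ and the spaces $W_t$ of Lemma 2.1. A basis $e_1,\dots,e_d$ with weights $w_i\ge0$ is *adapted* if each $W_t$ is spanned by the $e_i$ with $w_i\ge t$. For a space $\mathfrak l$ of linear maps, put
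$$\Sigma(\mathfrak l)=\sum_{s\ge1}\dim\{L\in\mathfrak l:LW_t\subseteq W_{s+t}\text{ for all }t\ge0\}.$$
In an adapted basis, the condition on $L$ says that $w_i-w_j\ge s$ whenever its $(i,j)$ entry is non-zero. If $\mathfrak l$ contains the linear parts of the elements of $\mathfrak g$, Lemma 2.1 gives
$$\sum_t\operatorname{rk}\mathfrak n_t=\sum_iw_i,\qquad\sum_t\dim\mathfrak n_t\le\sum_iw_i+\Sigma(\mathfrak l). \tag{9}$$

*Proof of Theorem 1.5.* Rationality follows from Lemma 2.2. If $\mathfrak g\ne0$, a one-dimensional $\mathfrak n_1$ gives $\delta\ge1$. Since
$$\Sigma(\mathfrak{gl}_d)=\sum_{i<j}|w_i-w_j|\le(d-1)\sum_iw_i,$$
we have $\delta\le d$ by (9).

The value $1$ is given by $(x-y)^2$ on the line. For positive integers $a,b$, put $d=(a+1)b$ and write points as $(x_1,\dots,x_a,y)\in(\mathbb R^b)^{a+1}$. Let $\Gamma$ be generated by the translations and the shears $y\mapsto y+\sum_i\mu_ix_i$ with $\mu_i\in\mathbb R$. Let $\mathfrak h$ be its Lie algebra.

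Suppose first that $g$ satisfies $\mathfrak g=\mathfrak h$. The fields $(0,\dots,0,\sum_i\mu_ix_i+c)$ form an abelian subalgebra of dimension $a+b$ and rank $b$. For any filtration, $\dim\mathfrak n_t-\operatorname{rk}\mathfrak n_t\le a$. If this difference is positive, then $\operatorname{rk}\mathfrak n_t\ge b$ by Lemma 2.1, because every non-zero linear part has rank $b$. Thus $\delta(g)=1+a/b$.

It remains to construct $g$. Put $k=d+3$. For a $k$-tuple of points, let $X_i$ and $Y$ list the differences of their $x_i$- and $y$-coordinates from those of the first point. The polynomial map
$$I=(X_1,\dots,X_a,\;X_1\wedge\dots\wedge X_a\wedge Y)$$
is $\Gamma$-invariant. Where the $X_i$ are independent, the kernel of $dI$ is the tangent space to the orbit.

Fix a large set $V$ and a rational realisation $p$ in sufficiently general position. Then $I$ takes distinct values on the ordered $k$-tuples of distinct vertices. By interpolation, we can prescribe the differentials of a polynomial $\Phi$ at all these values. Let $g$ be the symmetrisation of $\Phi\circ I$. In the Jacobian of the complete hypergraph at $p$, the row of each $k$-set can then be any rational covector supported on that set and annihilating $\mathfrak h\cdot p$.

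For large $|V|$, Hall's theorem assigns to every $(d+2)$-set $F\subset V$ its own $d(d+2)$ hyperedges containing $F$. Choose their rows to span the covectors supported on $F$ that annihilate $\mathfrak h\cdot p$. A vector in the kernel then agrees on each $F$ with a field in $\mathfrak h$. These fields coincide, since any $d+1$ of the points are affinely independent.

The kernel is therefore $\mathfrak h\cdot p$. It contains $\mathfrak g\cdot p$, and $\mathfrak h\subseteq\mathfrak g$. So $\mathfrak g=\mathfrak h$ and the complete hypergraph is $g$-rigid. The same gluing argument gives rigidity of all larger complete hypergraphs. ∎

*Proof of Corollary 1.8.* The fields $(0,\dots,0,\phi(x_1,\dots,x_{d-1}))$ with $\phi$ affine preserve volume. They form an abelian subalgebra of dimension $d$ and rank $1$. Hence $\delta=d$. ∎

### 4.2 Bilinear forms

Let $\langle\cdot,\cdot\rangle$ be a non-degenerate symmetric or skew-symmetric form. We can choose an adapted basis and an involution $\pi$ such that $\langle e_i,e_j\rangle\ne0$ exactly when $j=\pi(i)$.

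Indeed, order an adapted basis by decreasing weight, so that adding multiples of earlier vectors keeps it adapted. If $e_1$ is not isotropic, make the other vectors orthogonal to it. Otherwise take the least $j$ with $\langle e_1,e_j\rangle\ne0$, and make $e_j$ isotropic by adding a multiple of $e_1$. Then make the other vectors orthogonal to $e_1$ and $e_j$; those before $e_j$ need only multiples of $e_1$. Continue in the orthogonal complement.

The Lie algebra $\mathfrak l$ of the form has a basis consisting of the maps
$$z\mapsto\langle e_j,z\rangle e_i\mp\langle e_i,z\rangle e_j.$$
In the symmetric case we take the minus sign and $i<j$. In the skew-symmetric case we take the plus sign and $i\le j$. These matrices have disjoint supports, so
$$\Sigma(\mathfrak l)=\sum\min\big(w_i-w_{\pi(j)},\,w_j-w_{\pi(i)}\big)_+,$$
summed over the same indices.

Call the two-element orbits of $\pi$ *pairs*. A pair with weights $a\ge b$ has *mean* $\mu=(a+b)/2$. We group the terms of the sum as follows.

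* **Two pairs contribute at most $2\min(\mu,\mu')$.** Their contribution is
$$\min(a-b',a'-b)_++\min(a-a',b'-b)_++\min(a'-a,b-b')_+.$$
If the last two terms vanish, this is at most $\min(a,a')$. Otherwise we may assume $b<b'\le a'<a$. The sum is then $a'-b'+2\min(a-a',b'-b)$, which is at most both $a-b$ and $a'+b'$.
* **A pair and a fixed point of weight $c$ contribute at most $\min(\mu,c)$.** Their contribution is $\min(a-c,c-b)_+$.
* **A single pair contributes $0$** in the symmetric case, and $a-b\le2\mu$ in the skew-symmetric case.
* **Two fixed points contribute $0$.**

*Proof of Corollary 1.6.* For real $t>0$, let $\alpha_t$ count the pairs of mean greater than $t$. Let $\beta_t$ be $2\alpha_t$ plus the number of fixed points of weight greater than $t$. Then
$$\sum_iw_i=\int_0^\infty\beta_t\,dt,\qquad\Sigma(\mathfrak l)\le\int_0^\infty\alpha_t(\beta_t-\alpha_t-1)\,dt.$$
The pairs span mutually orthogonal hyperbolic planes, so $\alpha_t\le r$. Since $\beta_t\le d$ and $r\le d/2$,
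$$\alpha_t(\beta_t-\alpha_t-1)\le\frac{\alpha_t(d-\alpha_t-1)}d\,\beta_t\le\frac{r(d-r-1)}d\,\beta_t.$$
By (9), $\delta\le1+r(d-r-1)/d=(r+1)(d-r)/d$.

For the reverse inequality, write the form, up to sign, as $|y|^2-2u\cdot v$ with $u,v\in\mathbb R^r$ and $y\in\mathbb R^{d-2r}$. Let $\mathfrak n_1$ consist of the fields
$$(u,y,v)\mapsto(0,\;Mu+b,\;M^Ty+Su+c)$$
with $S$ skew-symmetric. Let $\mathfrak n_2$ be given by $M=0$ and $b=0$, and let $\mathfrak n_3=0$. This is a filtration. Its ranks sum to $(d-r)+r=d$, and its dimensions sum to
$$(r+1)(d-2r)+2\binom{r+1}2=(r+1)(d-r).\qquad∎$$

*Proof of Corollary 1.7.* In symplectic coordinates, the maps $(u,v)\mapsto(0,Su)$ with $S$ symmetric form an abelian subalgebra of dimension $\binom{m+1}2$ and rank $m$. Thus $\delta\ge(m+1)/2$.

For the upper bound, Lemma 2.2 lets us assume that the filtration consists of nilpotent matrices. Let $\mathfrak n_T$ be its last non-zero term. For non-zero $\xi\in\mathfrak g$, the quadratic form $\langle x,\xi x\rangle$ is non-zero. We can therefore choose a general $x$ with $W_T\not\subseteq x^\perp$. By nilpotency, $x\notin W_1$.

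In the symplectic space $x^\perp/\mathbb Rx$, let $\overline W_t$ be the image of $W_t\cap x^\perp$. Then $\dim\overline W_t=\dim W_t-1$ for $1\le t\le T$.

A matrix $\xi\in\mathfrak n_s$ with $\xi x=0$ induces a map on this space that sends each $\overline W_t$ into $\overline W_{s+t}$. If the induced map is zero, then $\xi x^\perp\subseteq\mathbb Rx\cap W_1=0$. The image of $\xi$ then lies in $\mathbb Rx\cap W_1$, so $\xi=0$. Consequently
$$\sum_t(\dim\mathfrak n_t-\operatorname{rk}\mathfrak n_t)\le\overline\Sigma,$$
where $\overline\Sigma$ is the quantity $\Sigma$ for the symplectic Lie algebra of $x^\perp/\mathbb Rx$. If $m=1$ this is zero, so let $m\ge2$.

Let $\mu_1,\dots,\mu_{m-1}$ be the means of the pairs in $x^\perp/\mathbb Rx$. We claim that $2\mu_j\le T$. This is clear if the pair has weights $a\ge b=0$. Otherwise there are $\xi\in\mathfrak n_a$ and $\eta\in\mathfrak n_b$ with
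$$\langle x,[\xi,\eta]x\rangle=-2\langle\xi x,\eta x\rangle\ne0,$$
so $\mathfrak n_{a+b}\ne0$. This proves the claim. We conclude that
$$\overline\Sigma\le\sum_j2\mu_j+\sum_{i<j}(\mu_i+\mu_j)=m\sum_j\mu_j,\qquad\sum_t\operatorname{rk}\mathfrak n_t=T+2\sum_j\mu_j\ge\frac{2m}{m-1}\sum_j\mu_j.$$
Hence $\delta\le1+(m-1)/2$. ∎

## 5 Concluding remarks

### 5.1 Small graphs and the loss of $\varepsilon$

Some lower bound on $|V|$ is needed in Theorem 1.4. A single edge is rigid in Euclidean space, but takes only $O(|P|^{2/d})$ lengths on a grid. Our $v_0$ is very large, and we have not removed the factor $|P|^{-\varepsilon}$. The bounds of [6] are better in both respects for the particular measurements treated there.

**Problem 5.1.** Let $g$ be a pseudo-Euclidean metric. Does Theorem 1.4(i) hold with $\varepsilon=0$ for every rigid graph with at least $d+1$ vertices?

### 5.2 Transcendental coefficients

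Theorem 1.4(i) holds for all real polynomials, but the boxes of Section 2.3 require a number field. We do not know whether $|V|-\delta(g)$ remains the true exponent when $g$ has transcendental coefficients.
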